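\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\bff}{\mathbf f}
\newcommand{\bX}{\mathbf X}
\newcommand{\bN}{\mathbf N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\id}{\mathrm{id}}
\title{\large\bf IDENTIFICATION OF A NONLOCAL CAHN-HILLIARD-BRINKMAN SYSTEM WITH SINGULAR POTENTIAL FROM THE WORK OF LOCALISED FORCES}
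\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A binary mixture in a porous medium is stirred by forces supported in one small ball, and only the total work of each force is recorded. We determine exactly what these numbers reveal when the mixture obeys the nonlocal Cahn-Hilliard-Brinkman (CHB) system in dimension two or three. The viscosity is constant, and a degenerate mobility balances the singular potential so that the concentration equation is uniformly parabolic. Every experiment starts from the same unknown state, and neither this state nor the interaction kernel is constant. The work then determines the container, the viscosity and the bounded measurable permeability coefficient. Up to an explicit three-parameter family of invariances, it also determines the initial state, the kernel on the differences of points of the container, and the mobility and the second derivative of the potential on the range of concentrations attained. For the logarithmic potential with quadratic mobility, arbitrarily weak forces suffice. The concentration is never observed.

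\setcounter{section}{1}
\section*{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain and let $T>0$. The nonlocal CHB system for the relative concentration $\varphi$ and the velocity $\bu$ of a binary mixture reads
\begin{align}
\varphi'+\nabla\cdot(\bu\varphi)&=\nabla\cdot(m(\varphi)\nabla\mu) &&\text{in }\Omega\times(0,T),\label{s1}\\
\mu&=a\varphi-J*\varphi+F'(\varphi)&&\text{in }\Omega\times(0,T),\\
-\nu\Delta\bu+\eta\bu+\nabla\pi&=\mu\nabla\varphi+\bh,\qquad\nabla\cdot\bu=0&&\text{in }\Omega\times(0,T),\\
m(\varphi)\nabla\mu\cdot\mathbf n&=0,\qquad \bu=0&&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)&=\varphi_0&&\text{in }\Omega.\label{s5}
\end{align}
Here $\nu$ is the viscosity, $\eta=\eta(x)$ the permeability coefficient, $\pi$ the pressure and $\bh$ an external force. Convolutions with the kernel $J$ are taken over $\Omega$, and $a=J*1$. The main example of a potential $F$ and a mobility $m$ is
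\begin{equation}\label{log}
F_{\log}(s)=\frac\theta2\big((1+s)\log(1+s)+(1-s)\log(1-s)\big)+\frac{\theta_c}2(1-s^2),\qquad m(s)=m_0(1-s^2).
\end{equation}

For regular potentials, the system was analysed in \cite{DPG} and its optimal control in \cite{DP}. Related models with singular potential and degenerate mobility are treated in \cite{FGR,CFG}. Dharmatti and Greeshma \cite{DG} study the control-to-state operator $\bh\mapsto(\varphi,\bu)$ of \eqref{s1}--\eqref{s5} with a singular potential, for $d=2$ and constant viscosity. In these works the coefficients are given.

Regarding the identification of coefficients, the closest work we know is that of Brunk, Egger and Habrich \cite{BEH}. They identify the mobility and the potential of the local Cahn-Hilliard equation from distributed observations of the concentration, up to scaling invariances and under observability conditions. Finitely many parameters of phase field systems are sought in \cite{KL,MGX}. For a single fluid, boundary measurements determine the viscosity \cite{HLW,LUW}, an obstacle \cite{ACF} or the shape of a Brinkman inclusion \cite{LR}; see \cite{JRQ} for a Stokes-Darcy system with partial boundary data. That a nonlinearity can help to recover a geometry and coefficients from local data was shown for wave equations in \cite{KLU} and for semilinear elliptic equations in \cite{LLLS}, by higher order linearisation.

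Our question is whether the control-to-state operator of \cite{DG} determines the system when its component $\varphi$ is hidden. We fix a ball $\omega$ with $\overline\omega\subset\Omega$ and keep one number from each experiment, the work
\begin{equation}\label{work}
\cW(\bh)=\int_0^T\!\!\int_\omega\bh\cdot\bu\,dx\,dt,\qquad\bh\in C_c^\infty(\omega\times(0,T);\mathbb R^d).
\end{equation}
Both $\omega$ and $T$ may be arbitrarily small, and all of $\Omega,\nu,\eta,J,m,F,\varphi_0$ are unknown. We assume that $\nu$ is constant, that $m$ vanishes at $\pm1$, and that $m(F''+a)$ is continuous and bounded below by a positive constant. The last condition excludes the double obstacle potential.

If $\varphi_0$ is constant, or if $J$ is constant on $\Omega-\Omega$, the mixture has no effect on the velocity. We prove that in every other case $\cW$ determines $\Omega$, $\nu$ and $\eta\in L^\infty(\Omega)$. It also determines $\varphi_0$, $J|_{\Omega-\Omega}$, and $m$ and $F''$ on the range of concentrations attained, up to an affine change of the concentration variable and the transfer of a constant between $J$ and $F''$ (Theorem \ref{main}). These changes do preserve $\cW$, so the description is exact. For the class \eqref{log}, forces of arbitrarily small amplitude are enough (Theorem \ref{small}).

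The concentration serves as a tracer which cannot be seen, but whose interaction energy can be read from the work. Short strong pulses in $\omega$ approximate every rearrangement of this tracer. If two systems have the same work, the simplicity of the group of measure preserving maps forces their flows to be conjugate. The diffusion then shows that the conjugacy is the identity. No uniqueness theorem for the linear Brinkman inverse problem is used.

We rewrite the system with the functions $\lambda=mF''$, $B(s)=\int_0^s\lambda$, $b(s)=\int_0^sm$ and $\widetilde B=B+ab$ of \cite{DG}, together with $D(x,s)=\lambda(s)+a(x)m(s)$ and
\begin{equation}\label{GK}
G\phi(x)=\int_\Omega\nabla J(x-y)(\phi(x)-\phi(y))\,dy,\qquad
K\phi(x)=-\frac12\int_\Omega\nabla J(x-y)(\phi(x)-\phi(y))^2dy.
\end{equation}
Then $m(\varphi)\nabla\mu=D(\cdot,\varphi)\nabla\varphi+m(\varphi)G\varphi$, and $\mu\nabla\varphi-K\varphi$ is a gradient.

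Section 2 contains the assumptions and the facts we need about weak solutions. Section 3 studies the rearrangements produced by forces in $\omega$. In Section 4 we compare two systems with the same work and construct the conjugacy. The two main theorems are proved in Section 5.

\section{Mathematical Setting and Well-Posedness of the System}

We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and use $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm of scalars and vectors. For an open set $O$, $\mathcal V(O)$ is the space of divergence-free fields in $C_c^\infty(O;\mathbb R^d)$, and $\mathbb V_{div}$ is the closure of $\mathcal V(\Omega)$ in $H^1$. Functions on $\omega$ are extended by zero. The set of states is $\mathcal X=\{\phi\in H:|\phi|\le1\}$.

A \emph{configuration} is a tuple $\cC=(\Omega,\nu,\eta,J,m,F,\varphi_0)$, where $\Omega\supset\overline\omega$ is bounded, connected and smooth, $\varphi_0\in\mathcal X$, and the following assumptions hold.
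\begin{itemize}
\item[{\bf[N]}] $\nu>0$ is constant, $\eta\in L^\infty(\Omega)$ and $\eta\ge0$.
\item[{\bf[J]}] $J\in W^{1,1}(\mathbb R^d)$ is even.
\item[{\bf[A1]}] $m\in C^1[-1,1]$, $m>0$ on $(-1,1)$ and $m(\pm1)=0$.
\item[{\bf[A2]}] $F\in C^2(-1,1)$, and $\lambda=mF''$ extends continuously to $[-1,1]$.
\item[{\bf[A3]}] There is $c_0>0$ such that $D\ge c_0$ on $\Omega\times[-1,1]$.
\end{itemize}
It is \emph{nondegenerate} if $\varphi_0$ is not a.e.\ constant and $J$ is not a.e.\ constant on $\Omega-\Omega$.

By [J], $a\in C^1(\overline\Omega)$, and the maps $G,K$ are bounded from $\mathcal X$ into $L^\infty$ and Lipschitz on $\mathcal X$ for the $L^2$ norm. Define $\cR\bff\in\mathbb V_{div}$ by
\begin{equation}\label{R}
\nu(\nabla\cR\bff,\nabla\bz)+(\eta\,\cR\bff,\bz)=(\bff,\bz)\qquad\forall\,\bz\in\mathbb V_{div}.
\end{equation}
The operator $\cR$ is symmetric, vanishes on gradients, and satisfies $\cR(-\nu\Delta\bw+\eta\bw)=\bw$ for $\bw\in\mathcal V(\Omega)$. By the regularity theory of the Stokes system \cite[Chapter I]{TEM}, it is bounded from $L^2$ to $H^2\subset L^\infty$ and from $L^4$ to $W^{2,4}\subset C^1(\overline\Omega)$. For $\phi\in\mathcal X\cap V$ put
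\[
\bN[\phi]=D(\cdot,\phi)\nabla\phi+m(\phi)G\phi-\phi\,\cR K\phi .
\]

\begin{definition}[Weak solution]
Let $\phi\in\mathcal X$ and $\bh\in L^2(\Omega\times(0,T);\mathbb R^d)$. A weak solution with initial state $\phi$ is a function $\varphi\in L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$ such that $|\varphi|\le1$, $\varphi(0)=\phi$ and
\begin{equation}\label{weak}
\langle\varphi',v\rangle+(\bN[\varphi]-\varphi\,\cR\bh,\nabla v)=0\qquad\forall\,v\in V,\ \text{a.e. in }(0,T).
\end{equation}
Its velocity is $\bu=\cR(\bh+K\varphi)$.
\end{definition}

\begin{prop}[\textbf{Well-posedness}]\label{wp}
There is a unique weak solution. Its mean is conserved, and constants are solutions for every $\bh$. Moreover:
\begin{itemize}
\item[(i)] $\int_0^T\|\nabla\varphi\|^2\le C$, with $C$ independent of $\phi$ and $\bh$.
\item[(ii)] If $\phi_n\rightharpoonup\phi$ in $H$ and $\bh_n\to\bh$ in $L^2$, then $\varphi_n\to\varphi$ in $L^2(0,T;H)$.
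\item[(iii)] If $\phi\in\mathcal X\cap V$ and $\bh=0$, then $t^{-1}(\varphi(t)-\phi,v)\to-(\bN[\phi],\nabla v)$ as $t\downarrow0$, for all $v\in V$.
\end{itemize}
\end{prop}

\begin{proof}
The arguments are standard, compare \cite{FGR,CFG,DG}. Replace $\varphi$ by its truncation to $[-1,1]$ in $D,m,G,K$. The equation is then uniformly parabolic with bounded continuous coefficients, and the Galerkin method gives a solution. Test with $(\varphi-1)_+$ and $(\varphi+1)_-$. The convective terms vanish and $m(\pm1)=0$, so $|\varphi|\le1$. Testing with $1$ gives conservation of the mean, and testing with $\varphi$ gives (i). Constants are solutions because $G$ vanishes on them.

Let $z$ be the difference of two solutions with the same data, and let $\xi$ solve the Neumann problem $-\Delta\xi=z$. Since $D(\cdot,\varphi)\nabla\varphi=\nabla\widetilde B(\varphi)-b(\varphi)\nabla a$, testing with $\xi$ and using [A3] gives
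\[
\frac12\frac d{dt}\|\nabla\xi\|^2+c_0\|z\|^2\le C\big(1+\|\cR\bh\|_{L^\infty}\big)\|z\|\,\|\nabla\xi\|.
\]
Gronwall's inequality yields $z=0$. In (ii), the solutions are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$, and the claim follows from the Aubin-Lions lemma and uniqueness.

For (iii), testing with $\varphi-\phi$ gives $\int_0^t\|\nabla\varphi\|^2\le Ct(1+\|\nabla\phi\|^2)$. Hence, as $t\downarrow0$, the functions $s\mapsto\varphi(ts)$ tend to $\phi$ weakly in $L^2(0,1;V)$ and strongly in $C([0,1];H)$. Therefore $\int_0^1(\bN[\varphi(ts)],\nabla v)\,ds\to(\bN[\phi],\nabla v)$.
\end{proof}

\section{Rearrangements Generated by a Localised Force}

In this section one configuration is fixed. Let $\mathcal F=L^\infty(\omega;\mathbb R^d)$. For $\bff\in\mathcal F$, the field $\cR\bff\in C^1(\overline\Omega)$ is divergence-free and vanishes on $\partial\Omega$. Its flow $(\Phi^{\bff}_s)_{s\in\mathbb R}$ therefore consists of $C^1$ diffeomorphisms of $\Omega$ with Jacobian one. We denote by $\mathcal H$ the group generated by all these maps.

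\subsection{Values of the velocity at a point}

We use the classical duality between unique continuation and Runge approximation. For its use in the Lagrangian control of Stokes flows, see \cite{GH}. The first proposition is a variant of the theorem of Fabre and Lebeau \cite{FL}.

\begin{prop}[\textbf{Unique continuation}]\label{ucp}
Let $O\subset\Omega$ be open and connected, and let $(\bv,p)\in H^2_{loc}(O)\times H^1_{loc}(O)$ solve $-\nu\Delta\bv+\eta\bv+\nabla p=0$, $\nabla\cdot\bv=0$. If $\bv$ vanishes on a ball, then $\bv=0$ in $O$.
\end{prop}

\begin{proof}
We recall a Carleman estimate \cite{FL,IP}. Fix a closed annulus centred at $x_1$, and let $\vartheta=e^{-\sigma|x-x_1|^2}$ with $\sigma$ large. If $y\in H^1$ is supported in the annulus and $\Delta y=g_0+\nabla\cdot g$ with $g_0,g\in L^2$, then for all large $\tau$
\[
\tau^3\|e^{\tau\vartheta}y\|^2\le C\big(\|e^{\tau\vartheta}g_0\|^2+\tau^2\|e^{\tau\vartheta}g\|^2\big).
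\]
Suppose $\bv=0$ near $x_1$, and normalise $p$ to vanish there. Since $\nu\Delta\bv=\eta\bv+\nabla p$ and $\Delta p=-\nabla\cdot(\eta\bv)$, the vector $y=(\bv,p)$ satisfies $\Delta y=g_0+\nabla\cdot g$ with $|g_0|+|g|\le C|y|$. Let $\overline{B(x_1,r)}\subset O$, and let $\chi\in C_c^\infty(O)$ equal one on this ball. Apply the estimate to $\chi y$ and absorb the terms $\chi g_0$ and $\chi g$. The remaining terms are supported in $\{|x-x_1|\ge r\}$, where $\vartheta$ is smaller than in the ball. Letting $\tau\to\infty$ gives $y=0$ in $B(x_1,r)$. A chain of balls completes the proof.
\end{proof}

\begin{prop}\label{jet}
Let $x_0\in\Omega$, $e\in\mathbb R^d$, and let $A$ be a trace-free matrix. There is $\bff\in\mathcal F$ with $\cR\bff(x_0)=e$ and $\nabla\cR\bff(x_0)=A$. Consequently $\mathcal H$ acts transitively on $\Omega$.
\end{prop}

\begin{proof}
Let $\ell$ be a linear functional on the pairs $(e,A)$ which vanishes on all attainable pairs. Write $\ell[\bX]=\ell(\bX(x_0),\nabla\bX(x_0))$. There is $\bv\in L^{4/3}(\Omega;\mathbb R^d)$ with $\ell[\cR\bff]=\int_\Omega\bv\cdot\bff$ for all $\bff\in L^4(\Omega;\mathbb R^d)$. Then $\bv=0$ in $\omega$, $\nabla\cdot\bv=0$, and
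\begin{equation}\label{dual}
\int_\Omega\bv\cdot(-\nu\Delta\bw+\eta\bw)=\ell[\bw]\qquad\forall\,\bw\in\mathcal V(\Omega).
\end{equation}
By de Rham's theorem, $-\nu\Delta\bv+\eta\bv+\nabla p=0$ in the connected set $O=\Omega\setminus\{x_0\}$, for some distribution $p$. Thus $\nu\Delta^2\bv=\Delta(\eta\bv)-\nabla\nabla\cdot(\eta\bv)$ in $O$. Interior regularity gives first $\bv\in W^{2,4/3}_{loc}\subset L^2_{loc}$, and then $\bv\in H^2_{loc}$ and $p\in H^1_{loc}$. By Proposition \ref{ucp}, $\bv=0$ a.e.

Every pair $(e,A)$ equals $(\bw(x_0),\nabla\bw(x_0))$ for some $\bw\in\mathcal V(\Omega)$: cut off a stream function or a vector potential of $e+A(x-x_0)$. So \eqref{dual} gives $\ell=0$, which proves the first claim.

Now choose $\bff_1,\dots,\bff_d$ such that the vectors $\cR\bff_i(x_0)$ form a basis. The map $s\mapsto\Phi^{\bff_1}_{s_1}\circ\dots\circ\Phi^{\bff_d}_{s_d}(x_0)$ is a local diffeomorphism at $s=0$. Hence all orbits of $\mathcal H$ are open, and there is only one because $\Omega$ is connected.
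\end{proof}

\subsection{Approximation of measure preserving maps}

For a bounded open set $O$, let $\Aut(O)$ be the group of invertible measure preserving maps of $O$, modulo null sets. It is a topological group for convergence in measure, which is the same as strong convergence of the operators $g\mapsto g\circ\Gamma$ on $L^2(O)$. If $O\subset\Omega$, we extend its elements by the identity. A \emph{Markov operator} is a positivity preserving operator $P$ on $L^2(O)$ with $P1=P^*1=1$. A \emph{dyadic permutation} permutes, by translations, finitely many dyadic cubes of the same size whose closures lie in $O$. The next statement is essentially Brown's theorem \cite{BR}.

\begin{prop}\label{brown}
For every Markov operator $P$ there are dyadic permutations $\Gamma_n$ such that $g\circ\Gamma_n\rightharpoonup Pg$ for all $g\in L^2(O)$. In particular, dyadic permutations are dense in $\Aut(O)$.
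\end{prop}

\begin{proof}
Let $Z_1,\dots,Z_N$ be the dyadic cubes of side $2^{-n}$ with closure in $O$. The row and column sums of $p_{ij}=(P1_{Z_j},1_{Z_i})$ are at most $2^{-nd}$, and $\sum p_{ij}\to|O|$ as $n\to\infty$. Subdivide into dyadic cubes of volume $\delta\le2^{-n}N^{-2}$. Move $\lfloor p_{ij}/\delta\rfloor$ of them from $Z_i$ to $Z_j$, and complete this assignment to a permutation $\Gamma_n$. Then $\sum_{i,j}\big||Z_i\cap\Gamma_n^{-1}Z_j|-p_{ij}\big|\to0$. Hence $(g\circ\Gamma_n,\tilde g)\to(Pg,\tilde g)$ for uniformly continuous $g,\tilde g$, and by density for all $g,\tilde g$. If $Pg=g\circ\Gamma$, the norms are preserved and the convergence is strong.
\end{proof}

\begin{theorem}[\textbf{Density of the flow group}]\label{dense}
The group $\mathcal H$ is dense in $\Aut(\Omega)$.
\end{theorem}

\begin{proof}
(\textbf{A cube in $\omega$}) We use the exchange of adjacent cubes, as in \cite{SH,BG}. Let $Z\subset\omega$ be an open dyadic cube. The group $\mathcal H$ contains the flow of each $\bw\in\mathcal V(Z)$, since $-\nu\Delta\bw+\eta\bw\in\mathcal F$.

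Consider a planar rectangle centred at $0$. Let $\varrho$ be the gauge function of a smooth, centrally symmetric convex body that nearly fills it. The field $\nabla^\perp\varrho^2$ is odd and homogeneous of degree one. So all its nontrivial orbits have the same period, and after half a period its flow is $x\mapsto-x$. Replace the field by $\chi(\varrho^2)\nabla^\perp\varrho^2$, where $\chi\in C_c^\infty(0,1)$ equals one on most of $(0,1)$. For $d=3$, multiply also by a cut-off in the third variable. It follows that $\overline{\mathcal H}$ contains a half-turn of each box formed by two equal dyadic subcubes of $Z$ with a common face.

Such a half-turn exchanges the two cubes. Products of half-turns therefore induce every permutation of the subcubes of side $2^{-n}$. For all large $n$, a given dyadic permutation of $Z$ is thus within uniform distance $\sqrt d\,2^{-n}$ of an element of $\overline{\mathcal H}$. By Proposition \ref{brown}, $\Aut(Z)\subset\overline{\mathcal H}$.

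(\textbf{The whole domain}) By conjugation, $\Aut(\Gamma Z)\subset\overline{\mathcal H}$ for each $\Gamma\in\mathcal H$. The open sets $\Gamma Z$ cover $\Omega$ by Proposition \ref{jet}. Take a dyadic permutation of $\Omega$. After subdividing its cubes and adding fixed ones, we may assume that they form a family connected through common faces, with compact union in $\Omega$. Subdivide further, until any two adjacent cubes lie in a single set $\Gamma Z$. The permutation is a product of transpositions of adjacent cubes, so it belongs to $\overline{\mathcal H}$. Proposition \ref{brown} concludes the proof.
\end{proof}

\subsection{Short pulses and the interaction energy}

Let $L^\infty_0$ be the space of bounded functions on $\Omega$ with zero mean. For a symmetric kernel $j\in L^1(\Omega\times\Omega)$ define
\[
E_j(\phi)=\frac14\iint j(x,y)(\phi(x)-\phi(y))^2\,dx\,dy,\qquad q_j(p)=\iint j(x,y)p(x)p(y)\,dx\,dy\quad(p\in L^\infty_0).
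\]
For $j(x,y)=J(x-y)$ we write $E_J$ and $q_J$. If $\phi$ is bounded, $\Gamma\mapsto E_j(\phi\circ\Gamma)$ is continuous on $\Aut(\Omega)$. We also set $Y(\phi)=(\cR K\phi)|_\omega$. This is the velocity that the state $\phi$ induces in $\omega$.

\begin{prop}\label{pulse}
Let $\phi\in\mathcal X$, $\bff\in\mathcal F$ and $\phi_s=\phi\circ\Phi^{\bff}_{-s}$. The solution $\varphi^\tau$ with initial state $\phi$ and force $\bff/\tau$ satisfies $\varphi^\tau(\tau)\rightharpoonup\phi\circ\Phi^{\bff}_{-1}$ in $H$ as $\tau\downarrow0$. Moreover,
\begin{equation}\label{energy}
E_J(\phi\circ\Phi^{\bff}_{-1})-E_J(\phi)=-\int_0^1(\bff,Y(\phi_s))\,ds.
\end{equation}
\end{prop}

\begin{proof}
For $v_0\in C_c^1(\Omega)$, the function $v(t)=v_0\circ\Phi^{\bff}_{-t/\tau}$ solves $v'+\tau^{-1}\cR\bff\cdot\nabla v=0$, and $\nabla v$ is bounded on $[0,\tau]$ uniformly in $\tau$. By \eqref{weak} and Proposition \ref{wp}(i),
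\[
(\varphi^\tau(\tau),v_0\circ\Phi^{\bff}_{-1})-(\phi,v_0)=-\int_0^\tau(\bN[\varphi^\tau],\nabla v)\,dt=O(\sqrt\tau).
\]
This proves the weak convergence. If $J$ is smooth, change variables by $\Phi^{\bff}_s$ in $E_J(\phi_s)$ and differentiate. Since $\nabla J$ is odd,
\[
\frac d{ds}E_J(\phi_s)=\frac14\iint\nabla J(x-y)\cdot\big(\cR\bff(x)-\cR\bff(y)\big)(\phi_s(x)-\phi_s(y))^2=-(K\phi_s,\cR\bff).
\]
The symmetry of $\cR$ gives \eqref{energy}. Both sides of \eqref{energy} are continuous in $J\in W^{1,1}$, so it holds in general.
\end{proof}

\begin{prop}\label{quad}
\begin{itemize}
\item[(i)] Let $\phi_1,\phi_2\in L^\infty(\Omega)$. If $E_{j_1}(\phi_1\circ\Gamma)-E_{j_2}(\phi_2\circ\Gamma)$ does not depend on $\Gamma\in\Aut(\Omega)$, then
\begin{equation}\label{rank}
(r,\phi_1)^2\,q_{j_1}(p)=(r,\phi_2)^2\,q_{j_2}(p)\qquad\forall\,p,r\in L^\infty_0.
\end{equation}
\item[(ii)] If $J$ satisfies [J] and $q_J=0$, then $J$ is constant on $\Omega-\Omega$.
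\item[(iii)] A configuration is nondegenerate if and only if $\Gamma\mapsto E_J(\varphi_0\circ\Gamma)$ is not constant on $\Aut(\Omega)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) We may assume that the $\phi_i$ have zero mean. For a Markov operator $P$ put
\[
e_i(P)=\frac12\iint j_i(x,y)\big[P(\phi_i^2)(x)-P\phi_i(x)\,P\phi_i(y)\big]\,dx\,dy.
\]
With $\Gamma_n$ as in Proposition \ref{brown}, the functions $\phi_i^2\circ\Gamma_n$ and $\phi_i(\Gamma_nx)\phi_i(\Gamma_ny)$ converge weakly-$*$ in $L^\infty$. Hence $E_{j_i}(\phi_i\circ\Gamma_n)\to e_i(P)$, and $e_1(P)-e_2(P)$ does not depend on $P$. For small $|t|$, the kernel $|\Omega|^{-1}+t\,p(x)r(y)$ defines a Markov operator $P_t$. The function $e_i(P_t)$ is a polynomial in $t$, and its coefficient of $t^2$ is $-\frac12(r,\phi_i)^2q_{j_i}(p)$. This gives \eqref{rank}.

(ii) By polarisation, $\iint J(x-y)p(x)\tilde p(y)=0$ for $p,\tilde p\in L^\infty_0$. Take for $p$ and $\tilde p$ first derivatives of mollifiers centred at two points of $\Omega$. We find that all second derivatives of $J$ vanish in the connected symmetric open set $\Omega-\Omega$. So $J$ is affine and even there, hence constant.

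(iii) If the map is constant, then (i) with $j_2=0$, together with (ii), shows that $\varphi_0$ or $J|_{\Omega-\Omega}$ is constant. The converse is clear.
\end{proof}

\section{The Inverse Problem}

Throughout this section, $\cC_1$ and $\cC_2$ are two configurations with the same $\omega$ and $T$, and a subscript indicates the configuration. We assume that $\cC_1$ is nondegenerate and that $\cW_1=\cW_2$. By Proposition \ref{wp}(ii), this equality extends to all $\bh\in L^2(\omega\times(0,T);\mathbb R^d)$. In this section a force means an element of that space.

\subsection{Indistinguishable states}

\begin{definition}
For $0<S\le T$, let $\cI_S$ be the set of pairs $(\phi_1,\phi_2)\in\mathcal X_1\times\mathcal X_2$ with the following property. For every force, the two solutions starting from $\phi_1$ and $\phi_2$ satisfy $Y_1(\varphi_1(t))=Y_2(\varphi_2(t))$ for all $t\in[0,S]$.
\end{definition}

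Let $\mathcal G\subset\mathcal H_1\times\mathcal H_2$ be the group generated by the pairs formed by the time-one maps of $\cR_1\bff$ and $\cR_2\bff$, for $\bff\in\mathcal F$. It projects onto $\mathcal H_1$ and onto $\mathcal H_2$.

\begin{prop}\label{ind}
\begin{itemize}
\item[(i)] $(\varphi_{0,1},\varphi_{0,2})\in\cI_T$.
\item[(ii)] If $A$ is a flow map of a field in $\mathcal V(\omega)$, then $(A,A)\in\mathcal G$.
\item[(iii)] $\cI_S$ is weakly closed. Solutions starting in $\cI_S$ with a common force lie in $\cI_{S-t}$ at each time $t<S$.
\item[(iv)] If $(\phi_1,\phi_2)\in\cI_S$ and $(\Gamma_1,\Gamma_2)\in\mathcal G$, then $(\phi_1\circ\Gamma_1,\phi_2\circ\Gamma_2)\in\cI_S$ and
\begin{equation}\label{EE}
E_{J_1}(\phi_1\circ\Gamma_1)-E_{J_1}(\phi_1)=E_{J_2}(\phi_2\circ\Gamma_2)-E_{J_2}(\phi_2).
\end{equation}
\item[(v)] $\cC_2$ is nondegenerate.
\end{itemize}
\end{prop}

\begin{proof}
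(i) We have $\cW_i(\bh)=\int_0^T(\bh,\cR_i\bh)+\int_0^T(\bh,Y_i(\varphi_i))$, and $Y_i$ is bounded. Take $\bh=n\bff$, divide by $n^2$ and let $n\to\infty$. After polarisation we get
\begin{equation}\label{lin}
\cR_1\bff=\cR_2\bff\quad\text{in }\omega,\qquad\forall\,\bff\in L^2(\omega;\mathbb R^d).
\end{equation}
Put $y^{\bh}(t)=Y_1(\varphi_1(t))-Y_2(\varphi_2(t))$. This is continuous in $t$ and depends only on $\bh|_{(0,t)}$. Using the force $1_{(0,t)}\bh$, we see that $\int_0^t(\bh,y^{\bh})=0$ for all $t$ and $\bh$. Given $\bh$ and $t_0<T$, replace $\bh$ by a constant force $\bff$ after time $t_0$, and take the right derivative of this identity at $t_0$. This gives $(\bff,y^{\bh}(t_0))=0$ for all $\bff$. Hence $y^{\bh}=0$.

(ii) Let $\bw\in\mathcal V(\omega)$ and $\bff=-\nu_1\Delta\bw+\eta_1\bw$, so that $\cR_1\bff=\bw$. By \eqref{lin}, $\bz=\cR_2\bff-\bw$ vanishes in $\omega$. Testing \eqref{R} for $\cC_2$ with $\bz$ gives $\nu_2\|\nabla\bz\|^2+(\eta_2\bz,\bz)=0$. Thus $\cR_2\bff=\bw$ as well.

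(iii) Closedness follows from Proposition \ref{wp}(ii) and continuity in time. The second claim follows by concatenating forces.

(iv) Apply the force $\bff/\tau$ up to time $\tau$, and let $\tau\downarrow0$. By (iii) and Proposition \ref{pulse}, the pair transported by the time-one maps of $\cR_1\bff$ and $\cR_2\bff$ belongs to $\cI_{S'}$ for every $S'<S$. By continuity in time it belongs to $\cI_S$. The same holds with $s\bff$ in place of $\bff$. Therefore the right-hand side of \eqref{energy} is the same for the two configurations. This proves (iv) for the generators of $\mathcal G$, whose set is closed under inversion, and hence for all of $\mathcal G$.

(v) This follows from (i), \eqref{EE}, Theorem \ref{dense} and Proposition \ref{quad}(iii).
\end{proof}

\subsection{Conjugacy of the flows}

We use Fathi's theorem \cite{FA}: the group of invertible measure preserving maps of $[0,1]$, modulo null sets, is simple. So is $\Aut(\Omega)$, which is isomorphic to it. The commutator argument below is familiar from the study of isomorphisms of diffeomorphism groups \cite{FI}. The definition of $\Psi$ follows the uniqueness proof for minimal realisations of control systems \cite{SU}.

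\begin{theorem}[\textbf{Conjugacy}]\label{conj}
There is a $C^1$ diffeomorphism $\Psi:\Omega_1\to\Omega_2$ with Jacobian one such that $\Psi=\id$ in $\omega$ and $\Psi\circ\Gamma_1=\Gamma_2\circ\Psi$ for all $(\Gamma_1,\Gamma_2)\in\mathcal G$.
\end{theorem}

\begin{proof}
By Proposition \ref{ind}(v), the two configurations play symmetric roles.

(\textbf{One mixture cannot be moved alone}) The set $\mathcal N=\{\Gamma:(\Gamma,\id)\in\mathcal G\}$ is a normal subgroup of $\mathcal H_1$. By Theorem \ref{dense}, its closure is a normal subgroup of $\Aut(\Omega_1)$. By \eqref{EE}, the map $\Gamma\mapsto E_{J_1}(\varphi_{0,1}\circ\Gamma)$ is constant on $\overline{\mathcal N}$. Proposition \ref{quad}(iii) gives $\overline{\mathcal N}\ne\Aut(\Omega_1)$. By simplicity, $\mathcal N=\{\id\}$.

(\textbf{Particles return to the same place}) We claim that for $(\Gamma_1,\Gamma_2)\in\mathcal G$ and $x,y\in\omega$,
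\begin{equation}\label{return}
\Gamma_1x=y\iff\Gamma_2x=y.
\end{equation}
Suppose that $\Gamma_1x=y\ne\Gamma_2x$. Choose a ball $U\subset\omega$ around $x$ with $\Gamma_1U\subset\omega$ and $\Gamma_1U\cap\Gamma_2U=\emptyset$. Let $A\ne\id$ be a flow map of a field in $\mathcal V(U)$, and put $A_i=\Gamma_iA\Gamma_i^{-1}$. Then $A_i$ is supported in $\Gamma_iU$, and $(A_1,A_2)\in\mathcal G$ by Proposition \ref{ind}(ii).

Since $A_1\neq\id$, there is a ball $U'\subset\Gamma_1U$ with $A_1U'\cap U'=\emptyset$. Let $A'\ne\id$ be a flow map of a field in $\mathcal V(U')$. It commutes with $A_2$, because the supports are disjoint. It does not commute with $A_1$, because $A_1A'A_1^{-1}$ is supported in $A_1U'$. The commutator of $(A_1,A_2)$ and $(A',A')$ thus gives a nontrivial element of $\mathcal N$. This contradiction and symmetry prove \eqref{return}.

(\textbf{Construction of $\Psi$}) Set $\Psi(\Gamma_1x)=\Gamma_2x$ for $x\in\omega$ and $(\Gamma_1,\Gamma_2)\in\mathcal G$. By \eqref{return}, for $x,\tilde x\in\omega$ and two elements of $\mathcal G$ we have $\Gamma_1x=\tilde\Gamma_1\tilde x$ if and only if $\Gamma_2x=\tilde\Gamma_2\tilde x$. Together with transitivity, this shows that $\Psi$ is a well defined bijection of $\Omega_1$ onto $\Omega_2$. On the open set $\Gamma_1\omega$ it equals $\Gamma_2\circ\Gamma_1^{-1}$, so it is a $C^1$ diffeomorphism with Jacobian one. The other two properties follow from the definition.
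\end{proof}

\subsection{Comparison of the concentrations}

\begin{definition}[Attained range]\label{range}
Let $k$ be the mean of $\varphi_{0,1}$. The attained range $I$ of $\cC_1$ is the union of the open intervals $(\operatorname{ess\,inf}\varphi_1(t),\operatorname{ess\,sup}\varphi_1(t))$ over all $t\in[0,T)$ and all forces in \eqref{work}, where $\varphi_1(0)=\varphi_{0,1}$.
\end{definition}

Each nonempty interval in this union contains $k$. So $I$ is an open interval, and it contains $(\operatorname{ess\,inf}\varphi_{0,1},\operatorname{ess\,sup}\varphi_{0,1})$.

\begin{prop}\label{states}
Let $j(x,y)=J_2(\Psi x-\Psi y)$. There are $\alpha\ne0$ and $\beta\in\mathbb R$ such that $\varphi_{0,2}\circ\Psi=\alpha\varphi_{0,1}+\beta$ and $q_{J_1}=\alpha^2q_j$. Write $\tilde\phi=(\alpha\phi+\beta)\circ\Psi^{-1}$, and let $\mathcal A$ be the set of $\phi\in\mathcal X_1$ with mean $k$ such that $(\phi,\tilde\phi)\in\cI_S$ for some $S>0$. Then:
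\begin{itemize}
\item[(i)] If $\phi\in\mathcal A\cap V_1$, $v\in V_1$, and $\tilde\phi$ and $v\circ\Psi^{-1}$ belong to $V_2$, then
\begin{equation}\label{gen}
\alpha\int_{\Omega_1}\bN_1[\phi]\cdot\nabla v=\int_{\Omega_2}\bN_2[\tilde\phi]\cdot\nabla(v\circ\Psi^{-1}).
\end{equation}
\item[(ii)] $\alpha I+\beta\subset[-1,1]$. For each $s\in I$ there are an open interval $I_s\subset I$ containing $s$ and $k$, and $\epsilon_s>0$, such that $\mathcal A$ contains every $\phi:\Omega_1\to I_s$ with mean $k$ and $\|\phi-k\|_{L^1}\le\epsilon_s$.
\end{itemize}
\end{prop}

\begin{proof}
Let $(\phi_1,\phi_2)\in\cI_S$. For $(\Gamma_1,\Gamma_2)\in\mathcal G$ we have $E_{J_2}(\phi_2\circ\Gamma_2)=E_j(\phi_2\circ\Psi\circ\Gamma_1)$. By \eqref{EE}, Theorem \ref{dense} and Proposition \ref{quad}(i),
\[
(r,\phi_1)^2q_{J_1}(p)=(r,\phi_2\circ\Psi)^2q_j(p)\qquad\forall\,p,r\in L^\infty_0.
\]
Apply this first to the initial pair, with $(r,\varphi_{0,1})\ne0$. Since $q_{J_1}\ne0$, we obtain $q_{J_1}=\alpha^2q_j$ for some $\alpha\ne0$. For a general pair it follows that $(r,\phi_2\circ\Psi)^2=\alpha^2(r,\phi_1)^2$ for all $r\in L^\infty_0$. If the product of two linear functionals vanishes identically, one of them is zero. Hence
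\begin{equation}\label{sign}
\phi_2\circ\Psi=\pm\alpha\phi_1+\text{const}\qquad\forall\,(\phi_1,\phi_2)\in\cI_S.
\end{equation}
We fix the sign of $\alpha$ and the number $\beta$ by means of the initial pair.

(i) Consider the solutions starting from $(\phi,\tilde\phi)\in\cI_S$ with a common force. They satisfy \eqref{sign} for $t<S$. By uniqueness, a solution that becomes constant stays constant. Before that time, the sign in \eqref{sign} cannot change, by continuity. The additive constant is fixed by conservation of the mean. Thus
\begin{equation}\label{traj}
\varphi_2(t)\circ\Psi=\alpha\varphi_1(t)+\beta,\qquad0\le t<S.
\end{equation}
Taking the force zero and using Proposition \ref{wp}(iii) gives \eqref{gen}.

(ii) By \eqref{traj}, all the states $\varphi_1(t)$ of Definition \ref{range} belong to $\mathcal A$, and so $\alpha I+\beta\subset[-1,1]$. For fixed $S$, the set of $\phi$ with $(\phi,\tilde\phi)\in\cI_S$ is weakly closed and invariant under $\mathcal H_1$, by Proposition \ref{ind} and Theorem \ref{conj}. By Theorem \ref{dense} and Proposition \ref{brown}, $\mathcal A$ is therefore invariant under all Markov operators.

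Given $s\in I$, choose one of the above states $\phi_*$ and an open interval $I_s\ni s,k$ whose closure lies in $(\operatorname{ess\,inf}\phi_*,\operatorname{ess\,sup}\phi_*)$. The sets $U_+=\{\phi_*>\sup I_s\}$ and $U_-=\{\phi_*<\inf I_s\}$ have positive measure. Let $s_\pm$ be the mean of $\phi_*$ over $U_\pm$. For $\phi$ as in the statement, put
\[
w_\pm=\frac{(\phi-k)_\pm}{|s_\pm-k|},\qquad w_0=1-w_+-w_-,\qquad
\varrho=\frac1{\|w_0\|_{L^1}}\Big(1-\sum_\pm\frac{\|w_\pm\|_{L^1}}{|U_\pm|}1_{U_\pm}\Big).
\]
Then $w_0>0$ and $\int\varrho=1$, and $\varrho\ge0$ if $\epsilon_s$ is small. Hence
\[
Pg=\sum_\pm\frac{w_\pm}{|U_\pm|}\int_{U_\pm}g+w_0\int_{\Omega_1}\varrho g
\]
is a Markov operator. Since $\phi$ and $\phi_*$ have mean $k$, we have $\int\varrho\,(\phi_*-k)=0$. Therefore $P\phi_*=k+\sum_\pm w_\pm(s_\pm-k)=\phi$.
\end{proof}

\section{Characterisation of the Systems with the Same Work}

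\subsection{General potential and mobility}

\begin{theorem}[\textbf{What the work determines}]\label{main}
Let $d\in\{2,3\}$ and $T>0$. Let $\cC_1,\cC_2$ be configurations satisfying {\rm[N], [J], [A1]--[A3]}, whose domains contain $\overline\omega$. Assume that $\cC_1$ is nondegenerate, with attained range $I$. Then $\cW_1(\bh)=\cW_2(\bh)$ for all $\bh\in C_c^\infty(\omega\times(0,T);\mathbb R^d)$ if and only if
\begin{equation}\label{m1}
\Omega_1=\Omega_2=:\Omega,\qquad\nu_1=\nu_2,\qquad\eta_1=\eta_2\ \text{ a.e. in }\Omega,
\end{equation}
and there are $\alpha\ne0$ and $\beta,\gamma\in\mathbb R$ such that $\alpha I+\beta\subset(-1,1)$ and
\begin{gather}
\varphi_{0,2}=\alpha\varphi_{0,1}+\beta\ \text{ a.e. in }\Omega,\qquad J_1=\alpha^2J_2+\gamma\ \text{ a.e. in }\Omega-\Omega,\label{m2}\\
m_2(\alpha s+\beta)=\alpha^2m_1(s),\qquad\alpha^2F_2''(\alpha s+\beta)=F_1''(s)+\gamma|\Omega|\qquad\forall\,s\in I.\label{m3}
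\end{gather}
In that case the two velocities agree in all of $\Omega\times(0,T)$, for each such $\bh$.
\end{theorem}

\begin{proof}
Assume that $\cW_1=\cW_2$, so that Section 4 applies. For $x_0\in\Omega_1$ and $\zeta\in C_c^\infty(\mathbb R^d)$, write $\zeta_\rho(x)=\zeta((x-x_0)/\rho)$.

(\textbf{The domain}) Let $M=(\nabla\Psi^{\mathsf T}\nabla\Psi)^{-1}$, where $\nabla\Psi$ is the Jacobian matrix, and set
\[
L(x,s)=D_1(x,s)\,\mathrm{Id}-D_2(\Psi x,\alpha s+\beta)\,M(x).
\]
This symmetric matrix is continuous on $\Omega_1\times I$. Let $\int\zeta=0$, $v=\zeta_\rho$ and $\phi=k+\sqrt\rho\,\zeta_\rho$. For small $\rho$, Proposition \ref{states} shows that \eqref{gen} holds. The terms of $\bN_i$ other than the diffusion are uniformly bounded. After a change of variables we therefore get
\[
\Big|\int_{\Omega_1}L(x,\phi)\nabla\phi\cdot\nabla v\Big|\le C\|\nabla v\|_{L^1}\le C\rho^{d-1}.
\]
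Divide by $\rho^{d-3/2}$ and let $\rho\to0$. This gives $\int L(x_0,k)\nabla\zeta\cdot\nabla\zeta=0$. Now take $\zeta=\xi\cdot\nabla(\chi\sin(n\xi\cdot x))$ with $0\ne\chi\in C_c^\infty(\mathbb R^d)$, divide by $n^4$ and let $n\to\infty$. We find $L(x_0,k)\xi\cdot\xi=0$ for all $\xi$, so $L(x_0,k)=0$.

Thus $M(x_0)$ is a positive multiple of the identity. Its determinant is one, so $\nabla\Psi(x_0)$ is orthogonal. A $C^1$ diffeomorphism of a connected open set with orthogonal differential is a rigid motion. Since $\Psi=\id$ in $\omega$, we conclude that $\Psi=\id$ and $\Omega_1=\Omega_2$.

(\textbf{The viscosity and the permeability}) By Theorem \ref{conj}, the fields $\cR_1\bff$ and $\cR_2\bff$ now have the same flow, so they coincide in $\Omega$ for every $\bff\in\mathcal F$. Call this field $\bX$. By \eqref{R},
\[
(\nu_1-\nu_2)(\nabla\bX,\nabla\bz)+((\eta_1-\eta_2)\bX,\bz)=0\qquad\forall\,\bz\in\mathbb V_{div}.
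\]
Taking $\bX=\bz\in\mathcal V(\omega)$ with $\|\nabla\bz\|/\|\bz\|$ arbitrarily large gives $\nu_1=\nu_2$.

Let $x_0$ be a Lebesgue point of $\eta_1-\eta_2$, and let $A\ne0$ be skew-symmetric. By Proposition \ref{jet} we can arrange that $\bX(x_0)=0$ and $\nabla\bX(x_0)=A$. For a radial $\zeta\ge0$, $\zeta\not\equiv0$, the field $\bz=\zeta_\rho\,A(x-x_0)$ is divergence-free. Dividing by $\rho^{d+2}$ and letting $\rho\to0$ gives $(\eta_1-\eta_2)(x_0)\int\zeta(y)|Ay|^2dy=0$. This proves \eqref{m1}, and hence $\cR_1=\cR_2$.

(\textbf{The kernel and the initial state}) Since $\Psi=\id$, Proposition \ref{states} gives $\varphi_{0,2}=\alpha\varphi_{0,1}+\beta$ and $q_{J_1-\alpha^2J_2}=0$. Proposition \ref{quad}(ii) yields \eqref{m2}. By \eqref{m2} and \eqref{GK},
\begin{equation}\label{cov}
a_1=\alpha^2a_2+\gamma|\Omega|,\qquad\alpha\,G_2(\alpha\phi+\beta)=G_1\phi,\qquad K_2(\alpha\phi+\beta)=K_1\phi.
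\end{equation}

(\textbf{The diffusion coefficient}) For $s\in I$ set $\widehat m(s)=m_1(s)-\alpha^{-2}m_2(\alpha s+\beta)$ and
\begin{equation}\label{Dhat}
\begin{split}
\widehat D(x,s)&=D_1(x,s)-D_2(x,\alpha s+\beta)\\
&=\lambda_1(s)-\lambda_2(\alpha s+\beta)+\gamma|\Omega|\alpha^{-2}m_2(\alpha s+\beta)+a_1(x)\widehat m(s).
\end{split}
\end{equation}
The field $\cR K_1\phi$ is orthogonal to gradients. So \eqref{gen} and \eqref{cov} give
\begin{equation}\label{diff}
\big(\widehat D(\cdot,\phi)\nabla\phi+\widehat m(\phi)G_1\phi,\nabla v\big)=0\qquad\forall\,v\in V,
\end{equation}
for every $\phi\in\mathcal A\cap V$ with values in $I$.

Fix $s\in I$. Choose $\zeta\in C_c^\infty(\mathbb R^d)$ with $\int\zeta=0$ such that $k+\zeta$ has values in $I_s$ and takes the value $s$ at a point where $\nabla\zeta\ne0$. Use \eqref{diff} with $\phi=k+\zeta_\rho$ and $v=\int_k^\phi\widehat D(x_0,r)\,dr$. Dividing by $\rho^{d-2}$ and letting $\rho\to0$, we obtain
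\[
\int_{\mathbb R^d}\widehat D(x_0,k+\zeta)^2\,|\nabla\zeta|^2=0.
\]
Hence $\widehat D(x_0,s)=0$. Thus $\widehat D=0$ on $\Omega\times I$.

(\textbf{The mobility and the potential}) If $a_1$ is not constant in $\Omega$, then \eqref{Dhat} gives $\widehat m=0$ at once.

Suppose that $a_1$ is constant, so that $G_1\phi=-\nabla J_1*(\phi-k)$. Since $q_{J_1}\ne0$, there are $p\in C_c^\infty(\Omega)$ with zero mean and $x_0\in\Omega$ such that $e=(\nabla J_1*p)(x_0)\ne0$. With $s$ and $\zeta$ as above, use \eqref{diff} with $\phi=k+\epsilon p+\zeta_\rho$ and $v=\chi_\rho$, where $\chi\in C_c^\infty(\mathbb R^d)$ and $\epsilon,\rho$ are small. Note that $\nabla J_1*\zeta_\rho\to0$ uniformly as $\rho\to0$. Divide by $\epsilon\rho^{d-1}$, let $\rho\to0$, and then let $\epsilon\to0$. This gives
\[
\int_{\mathbb R^d}\widehat m(k+\zeta)\,e\cdot\nabla\chi=0\qquad\forall\,\chi\in C_c^\infty(\mathbb R^d).
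\]
So $\widehat m(k+\zeta)$ is constant on lines parallel to $e$. As $\zeta$ has compact support, $\widehat m(s)=\widehat m(k)$. Thus $\widehat m$ is constant on $I$. Finally, the choice $\phi=k+\epsilon p$, $v=J_1*p$ gives $\widehat m(k)\|\nabla J_1*p\|^2=0$.

In both cases $\widehat m=0$ on $I$. In particular $m_2(\alpha s+\beta)>0$, so $|\alpha s+\beta|<1$ for $s\in I$. Now \eqref{Dhat} reads $\lambda_2(\alpha s+\beta)=\lambda_1(s)+\gamma|\Omega|m_1(s)$. Dividing by $m_1(s)$ completes the proof of \eqref{m3}.

(\textbf{The converse}) Assume \eqref{m1}--\eqref{m3}. Then \eqref{cov} holds, and $\widehat m$ and $\widehat D$ vanish for $s\in\overline I$. For each force in \eqref{work}, $\varphi_1$ takes its values in $\overline I$. Hence $\alpha\varphi_1+\beta$ is a weak solution for $\cC_2$, and by uniqueness it equals $\varphi_2$. By \eqref{cov} the velocities agree, and so does the work.
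\end{proof}

\subsection{Logarithmic potential and small forces}

The pulses of Proposition \ref{pulse} are large, whereas the admissible controls in \cite{DG} are bounded. For the class \eqref{log}, analytic continuation removes the need for large forces.

\begin{theorem}[\textbf{Identification by weak forces}]\label{small}
Let $\cC_1,\cC_2$ be as in Theorem \ref{main}, with $F_i,m_i$ of the form \eqref{log} and parameters $\theta_i,\theta_{c,i},m_{0,i}$. Let $\epsilon>0$. Suppose that $\cW_1(\bh)=\cW_2(\bh)$ for all $\bh\in C_c^\infty(\omega\times(0,T);\mathbb R^d)$ with $|\bh|\le\epsilon$. Then \eqref{m1} holds, and
\[
\theta_1=\theta_2,\qquad m_{0,1}=m_{0,2},\qquad\varphi_{0,2}=\pm\varphi_{0,1},\qquad J_1-\frac{\theta_{c,1}}{|\Omega|}=J_2-\frac{\theta_{c,2}}{|\Omega|}\ \text{ a.e. in }\Omega-\Omega.
\]
\end{theorem}

\begin{proof}
(\textbf{Analyticity of the work}) Fix one configuration and $\bh\in C_c^\infty(\omega\times(0,T);\mathbb R^d)$. We show that $\sigma\mapsto\cW(\sigma\bh)$ is real analytic on $\mathbb R$. Let $p>d+2$, $W^{-1,p}=(W^{1,p'}(\Omega))'$ and
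\[
\mathbb E(t_0)=L^p(t_0,T;W^{1,p}(\Omega))\cap W^{1,p}(t_0,T;W^{-1,p}),\qquad\mathbb E_0(t_0)=\{z\in\mathbb E(t_0):z(t_0)=0\}.
\]
The space $\mathbb E(t_0)$ embeds compactly in $C(\overline\Omega\times[t_0,T])$. We use two facts on the operator $z\mapsto z'-\nabla\cdot(\kappa\nabla z)$, in weak form with the natural boundary condition, where $\kappa$ is measurable and lies between two positive constants.
\begin{itemize}
\item[(a)] Bounded weak solutions with right-hand side $v\mapsto(g,\nabla v)$, $g\in L^\infty$, are H\"older continuous on $\overline\Omega\times[t_0,T]$ for $t_0>0$ \cite{LSU}.
\item[(b)] If $\kappa\in C(\overline\Omega\times[t_0,T])$, the operator is an isomorphism of $\mathbb E_0(t_0)$ onto $L^p(t_0,T;W^{-1,p})$ \cite{HR,PS}.
\end{itemize}
Let $\varphi^\sigma$ be the solution with force $\sigma\bh$, and choose $t_0>0$ with $\bh=0$ for $t\le t_0$. By (a), $D(\cdot,\varphi^\sigma)$ is continuous for $t>0$. Applying (b) to $\varphi^\sigma$ times a cut-off in time, and using uniqueness for the linear equation, gives $\varphi^\sigma\in\mathbb E(t_0)$. Thus $z^\sigma=\varphi^\sigma-\varphi^0\in\mathbb E_0(t_0)$.

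For \eqref{log}, both $m$ and $\lambda$ are polynomials. The left-hand side of \eqref{weak}, with $\varphi=\varphi^0+z$ and force $\sigma\bh$, is therefore a continuous polynomial map
\[
\mathcal T:\mathbb R\times\mathbb E_0(t_0)\to L^p(t_0,T;W^{-1,p}).
\]
Its derivative in $z$ at $(\sigma,z^\sigma)$ is the isomorphism in (b), with $\kappa=D(\cdot,\varphi^\sigma)$, plus an operator bounded on $C(\overline\Omega\times[t_0,T])$. So it is Fredholm of index zero. If $z$ lies in its kernel, testing with $z$ and using the Gagliardo-Nirenberg inequality gives
\[
\frac12\frac d{dt}\|z\|^2+c_0\|\nabla z\|^2\le C\Big(\|z\|+\|\nabla\varphi^\sigma\|_{L^p}\|z\|^{1-d/p}\|z\|_V^{d/p}\Big)\|\nabla z\|.
\]
Hence $\frac d{dt}\|z\|^2\le C\big(1+\|\nabla\varphi^\sigma\|_{L^p}^{2p/(p-d)}\big)\|z\|^2$. As $2p/(p-d)\le p$, Gronwall's inequality gives $z=0$.

The analytic implicit function theorem now provides an analytic branch of zeros of $\mathcal T$ through $(\sigma,z^\sigma)$. Near that point, $\varphi=\varphi^0+z$ satisfies $D(\cdot,\varphi)\ge c_0/2$. Also $|m(\varphi)|\le C(|\varphi|-1)$ where $|\varphi|>1$. Testing with $(\varphi-1)_+$ and $(\varphi+1)_-$ and using Gronwall's inequality gives $|\varphi|\le1$. By uniqueness, the branch consists of the weak solutions. This proves analyticity.

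(\textbf{Conclusion}) We have $\cW_1(\sigma\bh)=\cW_2(\sigma\bh)$ for small $\sigma$, hence for $\sigma=1$. So Theorem \ref{main} applies. The first identity in \eqref{m3} reads $m_{0,2}(1-(\alpha s+\beta)^2)=\alpha^2m_{0,1}(1-s^2)$ on an interval. It forces $m_{0,1}=m_{0,2}$, $\beta=0$ and $\alpha=\pm1$. Since $F_{\log}''(s)=\theta/(1-s^2)-\theta_c$, the second identity gives $\theta_1=\theta_2$ and $\gamma|\Omega|=\theta_{c,1}-\theta_{c,2}$. The remaining claims follow from \eqref{m2}.
\end{proof}

\begin{remark}
Suppose in Theorem \ref{main} that the essential infimum and supremum of $\varphi_{0,1}$ are $-1$ and $1$, as when both pure phases are present. Then $I=(-1,1)$, and \eqref{m3} with [A1] forces $\alpha=\pm1$ and $\beta=0$. The work then determines $m$ and $F''$ on the whole interval, up to the naming of the two fluids and the constant $\gamma$.

Both theorems are uniqueness statements for infinitely many experiments from one initial state. They give no stability estimate. They also do not cover a viscosity depending on $\varphi$, for which the flow produced by a pulse depends on the state.
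\end{remark}

\end{document}
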